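\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{definition}{Definition}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\res}{{\upharpoonright}}

\begin{document}
\title{Mutual Dimension and Noncomputable Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\Sigma$ be a finite alphabet, and let $(R_1,R_2)$ be random with respect to the product of a sequence $\vec\alpha$ of probability measures on $\Sigma\times\Sigma$. Case and Lutz gave a formula for the mutual dimensions $mdim(R_1:R_2)$ and $Mdim(R_1:R_2)$ when $\vec\alpha$ is computable and convergent. We remove both hypotheses and determine what replaces the formula. For every $\vec\alpha$, all random pairs have the same mutual dimensions. Suppose that the terms of $\vec\alpha$ have a limiting distribution, that $A$ is a measure drawn from this distribution, and that $(X,Y)$ is drawn from $A$. Then the two mutual dimensions, multiplied by $\log|\Sigma|$, lie between the \emph{intrinsic information} $I(X;Y{\downarrow}A)$ of Maurer and Wolf and $I(X;Y|A)+\min\{I(A;X),I(A;Y)\}$. Any two values $a\le b$ in this interval occur for some rearrangement of $\vec\alpha$ with the same distribution. These facts follow from an exact description, for every $\vec\alpha$, of the joint limiting behaviors of complexity and mutual information that its rearrangements produce.

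We also prove an almost-everywhere analogue for arbitrary Borel probability measures on pairs of sequences. The sharp lower bound is unchanged, while the sharp upper bound can be larger.
\end{abstract}

\section{Introduction}

Shannon's theory assigns information to probability distributions, and Kolmogorov's theory assigns it to single strings. The two are connected by theorems saying that a typical output of a source has the complexity that the entropy of the source predicts. Martin-L\"of randomness gives a precise meaning to ``typical,'' and effective dimension \cite{Lutz03} measures the complexity per symbol of an infinite output.

The corresponding measures of shared information per symbol are the \emph{mutual dimensions} $mdim$ and $Mdim$ of Case and Lutz \cite{CL15}. The main theorem of \cite{CL16} connects these with Shannon's theory. It says that, if $\vec\alpha$ is a computable sequence of probability measures on $\Sigma\times\Sigma$ with limit $\alpha$, then every pair $(R_1,R_2)$ that is random for the product of $\vec\alpha$ satisfies
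\begin{equation}\label{CL}
mdim(R_1:R_2)=Mdim(R_1:R_2)=\frac{I(\alpha_1:\alpha_2)}{\log|\Sigma|}.
\end{equation}

Several related formulas are available. Athreya, Hitchcock, Lutz, and Mayordomo \cite{AHLM07} found the dimensions of sequences produced by computable biases that need not converge. The effective Shannon--McMillan--Breiman theorem of Hochman \cite{Hoch09} and Hoyrup \cite{Hoyr12} yields an analogue of (\ref{CL}) for stationary ergodic measures, and the universal coding results of D\k{e}bowski and Steifer \cite{DS20} allow these measures to be noncomputable. There is also a finite-state theory of mutual dimension \cite{CL21}.

Such formulas rely on an algorithm either knowing the source or being able to learn it. An arbitrary sequence $\vec\alpha$ can be neither known nor learned. It may itself carry information at a positive rate, and this information may be visible in $R_1$, in $R_2$, in both, or only in the pair. The closest earlier work in this situation is that of Posobin and Shen \cite{PS18}, who found sharp bounds on the complexity of a noisy copy of an arbitrary binary string. In our terms this is the case in which $\vec\alpha$ determines one component and the other is obtained from it by binary symmetric noise.

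Our main objective is to extend (\ref{CL}) to all sequences $\vec\alpha$. In section 2 we define the \emph{trace} of a pair, which records the joint limit points of three quantities: the empirical distribution of the measures used so far, the complexity per symbol, and the mutual information per symbol. In section 3 we prove our main theorem, Theorem \ref{main}. It says that all pairs random for $\vec\alpha$ have the same trace, and that the traces arising from rearrangements of $\vec\alpha$ are exactly the nonempty compact connected subsets of an explicit convex set. Suppose in particular that the terms of $\vec\alpha$ have a limiting distribution, that $A$ has this distribution, and that $(X,Y)$ is drawn from $A$. Then
\begin{align*}
\log|\Sigma|\cdot mdim(R_1:R_2)&\ge I(X;Y{\downarrow}A),\\
\log|\Sigma|\cdot Mdim(R_1:R_2)&\le I(X;Y|A)+\min\{I(A;X),I(A;Y)\},
\end{align*}
and the distribution imposes no further constraint on $mdim\le Mdim$. Here $I(X;Y{\downarrow}A)$ is the intrinsic information that Maurer and Wolf \cite{MW99} introduced to study secret key agreement. When $A$ is constant the two bounds meet and give (\ref{CL}). We identify all the distributions for which they meet.

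In section 4 we consider arbitrary Borel probability measures, with the conditional distributions of the next symbol in place of $\vec\alpha$. We determine the possible joint limiting behaviors of the complexities of $R_1$, $R_2$, and $(R_1,R_2)$. This result concerns almost every pair, and we do not claim it for every random pair. We do show that (\ref{CL}) holds for every random pair along which the conditional distributions converge to $\alpha$ in density.

\section{Information Profiles in Cantor Spaces}

This section sets up our framework and proves a lower bound that applies to every probability measure.

Fix a finite alphabet $\Sigma$ with $|\Sigma|\ge2$, and let $\Gamma=\Sigma\times\Sigma$. We write strings in $\Gamma^n$ as $z=(x,y)$ and sequences in $\Gamma^\infty$ as $R=(R_1,R_2)$. The letter $\Lambda$ denotes an arbitrary finite alphabet, $R\res n=R[0]\cdots R[n-1]$, and logarithms are base 2. The marginals of a measure $\gamma$ on pairs are $\gamma_1$ and $\gamma_2$. We write $\cH(\gamma)$ for Shannon entropy and put $I(\gamma_1:\gamma_2)=\cH(\gamma_1)+\cH(\gamma_2)-\cH(\gamma)$. For random variables we use the customary $H(\cdot|\cdot)$ and $I(\cdot\,;\cdot|\cdot)$.

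Let $K$ be prefix Kolmogorov complexity, and let $I(x:y)=K(y)-K(y|x)$.

\begin{definition}[Case and Lutz \cite{CL16}]
The \emph{lower} and \emph{upper mutual dimensions} $mdim(R_1:R_2)$ and $Mdim(R_1:R_2)$ are the limit inferior and limit superior of $I(R_1\res n:R_2\res n)/(n\log|\Sigma|)$.
\end{definition}

We use the following standard facts \cite{LV08} about $w\in\Lambda^n$ and $z=(x,y)\in\Gamma^n$.
\begin{itemize}
\item[(K1)] $K(z)=K(x)+K(y|x)+O(\log n)$, and likewise with $x$ and $y$ exchanged. Hence $I(x:y)=K(x)+K(y)-K(z)+O(\log n)$.
\item[(K2)] If the symbols of $w$ have empirical distribution $\gamma$, then $K(w)\le n\cH(\gamma)+O(\log n)$. If those of $z$ have empirical distribution $\gamma$, then $K(y|x)\le n(\cH(\gamma)-\cH(\gamma_1))+O(\log n)$.
\item[(K3)] Changing $o(n)$ symbols of $w$, or deleting its last $o(n)$ symbols, changes $K(w)$ by $o(n)$.
\item[(K4)] $\sum_w2^{-K(w|v)}\le1$ for every $v$. In particular, at most $2^k$ strings have complexity at most $k$.
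\end{itemize}

For measures that need not be computable we use the usual notion of randomness \cite{DM13,RS15}.

\begin{definition}
A sequence $R\in\Lambda^\infty$ is \emph{random} with respect to a Borel probability measure $\nu$ if it is Martin-L\"of $\nu$-random relative to some oracle $O$ that computes $\nu$.
\end{definition}

For computable $\nu$ this is ordinary Martin-L\"of randomness. Complexities and dimensions are never relativized in this paper. Almost every sequence is random, prefixes of random sequences have positive measure, and the components of a random pair are random for the marginals. We also use Solovay's criterion \cite{DH10}: if the sets $V_n\subseteq\Lambda^n$ are uniformly c.e.\ in $O$ and $\sum_n\nu(V_n)<\infty$, then $R\res n\notin V_n$ for all large $n$.

The \emph{forecasts} of $\nu$ along $R$ are the probability measures $\alpha^{(t)}$ on $\Lambda$ given by $\alpha^{(t)}(c)=\nu((R\res t)c)/\nu(R\res t)$. The next lemma collects familiar properties of these.

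\begin{lemma}\label{lln}
Let $\nu$ be a probability measure on $\Lambda^\infty$.
\begin{enumerate}
\item If $R$ is random with respect to $\nu$, then, for all large $n$,
\[
K(R\res n)+2\log n\ \ge\ -\log\nu(R\res n)\ =\ \sum_{t<n}\cH(\alpha^{(t)})+o(n).
\]
\item Let $D$ be a Borel set of measures on $\Lambda$, and let $c\in\Lambda$. For $\nu$-almost every $R$,
\[
\sum_{t<n,\ \alpha^{(t)}\in D}\big(\mathbf 1[R[t]=c]-\alpha^{(t)}(c)\big)=o(n).
\]
If $D$ contains all measures on $\Lambda$, then this holds for every random $R$.
\end{enumerate}
\end{lemma}

\begin{proof}
The set of $w\in\Lambda^n$ with $\nu(w)<n^{-2}2^{-K(w)}$ is c.e.\ in $O$ and has measure at most $n^{-2}$ by (K4). This gives the inequality in part 1.

Each remaining assertion says that some martingale $M_n$ is $o(n)$. In part 1 its increments are $-\log\alpha^{(t)}(R[t])-\cH(\alpha^{(t)})$. In both parts the increments have uniformly bounded fourth moments, since $p\log^4p$ is bounded on $(0,1]$. Burkholder's inequality gives $\E M_n^4=O(n^2)$, so the event $|M_n|>\epsilon n$ has measure $O(n^{-2})$ for each rational $\epsilon>0$, and the Borel--Cantelli lemma applies. In part 1, and in part 2 when $D$ contains all measures, these events are uniformly c.e.\ in $O$ once they are restricted to strings of positive measure. Solovay's criterion then applies.
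\end{proof}

Let $\Delta$ be the set of probability measures on $\Gamma$, with the $\ell^1$ norm. Let $\cP(\Delta)$ be the compact space of Borel probability measures on $\Delta$, with the Kantorovich (transportation) metric, which induces weak convergence.

\begin{definition}
Let $\nu$ be a probability measure on $\Gamma^\infty$, and let $\pi_n\in\cP(\Delta)$ be the empirical distribution of the forecasts $\alpha^{(0)},\dots,\alpha^{(n-1)}$ along $R$. The $n$th \emph{profile} of $R$ is
\[
P_n=\Big(\pi_n,\ \frac{K(R\res n)}n,\ \frac{K(R_1\res n)}n,\ \frac{K(R_2\res n)}n\Big).
\]
The \emph{full trace} of $R$ is the set of limit points of $(P_n)$. The \emph{trace} of $R$ is the image of the full trace under the map
\[
\Phi(\pi,h,h_1,h_2)=(\pi,\,h,\,h_1+h_2-h).
\]
\end{definition}

A \emph{continuum} is a nonempty compact connected set. A single point is allowed.

\begin{observation}\label{cont}
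The trace and the full trace are continua. The least and greatest values of the last coordinate on the trace are $\log|\Sigma|\cdot mdim(R_1:R_2)$ and $\log|\Sigma|\cdot Mdim(R_1:R_2)$.
\end{observation}

\begin{proof}
The profiles lie in a compact set, and consecutive profiles differ by $o(1)$ by (K3). If their limit set split into two nonempty closed pieces, then the profiles would cross the gap between these infinitely often and have a limit point in neither. The second assertion follows from (K1).
\end{proof}

Whenever a distribution $\pi\in\cP(\Delta)$ is under discussion, $A$ is a random element of $\Delta$ with law $\pi$, and $Z=(X,Y)$ is a random element of $\Gamma$ whose conditional law given $A$ is $A$. Thus $Z$ has law $\bar\pi=\E A$, and $H(Z|A)=\int\cH\,d\pi$.

\begin{definition}
A \emph{coarsening} of $\pi$ is a pair $(A,B)$ of random elements of $\Delta$ such that $A$ has law $\pi$ and $\E[A|B]=B$. Let $\cL$ be the set of all $(\pi,h,h_1,h_2)$ such that some coarsening of $\pi$ satisfies
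\[
\E\cH(B)=h,\qquad \E\cH(B_1)\le h_1,\qquad \E\cH(B_2)\le h_2.
\]
\end{definition}

Intuitively, $B$ is the forecast of an observer who has partial knowledge of $A$.

\begin{observation}\label{compact}
The laws of all coarsenings, of all $\pi$, form a compact convex set of measures on $\Delta\times\Delta$. For fixed $\pi$, the values of $\E\cH(B)$ form the interval $[H(Z|A),H(Z)]$.
\end{observation}

\begin{proof}
The defining condition says that $\E[(A-B)f(B)]=0$ for every continuous $f$. This is closed and linear in the law. Jensen's inequality puts $\E\cH(B)$ in the stated interval, and $B=A$ and $B=\bar\pi$ attain the endpoints.
\end{proof}

The next lemma converts the complexities of strings into entropies of a single random symbol. Passing from a string to the uniform distribution on an enumerable set of strings is an idea of Hammer, Romashchenko, Shen, and Vereshchagin \cite{HRSV00}. We combine it with a packing argument, which is needed because the forecasts may be far more complex than the string.

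Let $\mathcal D$ be a finite set. A \emph{labeling} is a function $a:\Gamma^{<n}\to\mathcal D$. The \emph{type} of $z\in\Gamma^n$ under $a$ is the empirical distribution of the pairs $(a(z\res t),z[t])$ for $t<n$.

\begin{lemma}\label{packing}
Let $T\subseteq\Gamma^n$ be nonempty. Suppose that all $z=(x,y)\in T$ have the same type $\tau$ under one labeling and satisfy $K(z)=k$, $K(x)=k_1$, and $K(y)=k_2$. Then there are finitely valued random variables $U$, $D$, and $Z'=(X',Y')$ such that $(D,Z')$ has law $\tau$ and
\begin{gather*}
nH(Z'|U)=k+O(\log n),\qquad nH(X'|U)\le k_1,\qquad nH(Y'|U)\le k_2,\\
nH(Z'|U,D)\ge\log|T|-1.
\end{gather*}
The implicit constant depends only on $\Sigma$ and $\mathcal D$.
\end{lemma}

\begin{proof}
Let $s=\lfloor\log|T|\rfloor$. Call a subset of $\Gamma^n$ \emph{admissible} if it has exactly $2^s$ elements, all of these satisfy $K(z)\le k$, $K(x)\le k_1$, and $K(y)\le k_2$, and there is a labeling under which all of them have type $\tau$. The admissible sets can be enumerated from $n,k,k_1,k_2,s,\tau$, which take $O(\log n)$ bits to describe. During the enumeration, select each set that is disjoint from all previously selected sets. Let $T_1,\dots,T_N$ be the selected sets, let $a_1,\dots,a_N$ be labelings witnessing their admissibility, and let $W$ be their union.

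The set $T$ has an admissible subset, and every admissible set meets $W$. Hence $W$ contains a string of complexity exactly $k$. Describing this string by its position in the enumeration of $W$ shows that $k\le\log|W|+O(\log n)$. Also $|W|\le2^k$, so
\[
\log|W|=k+O(\log n).
\]

Let $\bZ=(\bX,\bY)$ be uniform on $W$, and let $J$ be the index with $\bZ\in T_J$. Let $Q$ be independent of $\bZ$ and uniform on $\{0,\dots,n-1\}$. Put
\[
U=\bZ\res Q,\qquad Z'=\bZ[Q],\qquad D=a_J(U).
\]
Given any value of $\bZ$, the pair $(D,Z')$ has law $\tau$. Since $U$ determines $Q$, the chain rule gives $nH(Z'|U)=H(\bZ)=\log|W|$ and
\[
nH(X'|U)\le\sum_{t<n}H\big(\bX[t]\,\big|\,\bX\res t\big)=H(\bX)\le k_1,
\]
where the last step holds because $\bX$ takes at most $2^{k_1}$ values. The same argument applies to $Y'$. Finally, $D$ is a function of $(U,J)$, so
\[
nH(Z'|U,D)\ge nH(Z'|U,J)=H(\bZ|J)=s.\qedhere
\]
\end{proof}

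We now prove the main result of this section. Its last step, in which an approximate Markov chain becomes exact in the limit, resembles the change-of-measure converses of Tyagi and Watanabe \cite{TW20}.

\begin{theorem}\label{lower}
For every probability measure $\nu$ on $\Gamma^\infty$, the full trace of $\nu$-almost every $R$ is contained in $\cL$.
\end{theorem}

\begin{proof}
For each $j\ge1$, fix a finite partition $\mathcal D_j$ of $\Delta$ into Borel sets of diameter at most $1/j$. Label each $v\in\Gamma^*$ by the cell containing the forecast of $\nu$ after $v$, choosing any cell if $\nu(v)=0$. For $z\in\Gamma^n$, let $T^j(z)$ be the class of strings that have the same type and the same three complexities as $z$.

For fixed $j$ there is a constant $c$ such that $\Gamma^n$ has at most $n^c$ classes for all $n\ge2$. The strings with $\nu(z)|T^j(z)|<n^{-c-2}$ therefore have total measure at most $n^{-2}$. By the Borel--Cantelli lemma and Lemma \ref{lln}, almost every $R$ satisfies, for each $j$,
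\begin{equation}\label{big}
\log|T^j(R\res n)|\ge n\int\cH\,d\pi_n-o(n).
\end{equation}

Let $\tau$ be the type of $R\res n$. Let $\hat\tau\in\cP(\Delta)$ be the law of the conditional measure $\tau(\cdot|D)$ when the cell $D$ is drawn according to $\tau$. We can transport $\pi_n$ to $\hat\tau$ in two steps. First move each forecast to the mean of those among the first $n$ forecasts that lie in its cell $D$. This costs at most $1/j$. Then move that mean to $\tau(\cdot|D)$. By part 2 of Lemma \ref{lln}, this almost surely costs $o(1)$ in total. Thus, for each $j$,
\begin{equation}\label{close}
\operatorname{dist}(\hat\tau,\pi_n)\le1/j+o(1).
\end{equation}

Fix an $R$ with these properties and a point $(\pi,h,h_1,h_2)$ of its full trace. For each $j$, choose $n$ so that $P_n$ is within $1/j$ of this point and the error terms in (\ref{big}), (\ref{close}), and Lemma \ref{packing} are at most $1/j$ per symbol. Apply Lemma \ref{packing} to $T^j(R\res n)$. As $j\to\infty$ we have $\hat\tau\to\pi$ and
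\[
0\le I(Z';U|D)=\int\cH\,d\hat\tau-H(Z'|U,D)\le\int\cH\,d\hat\tau-\int\cH\,d\pi_n+o(1)\to0.
\]

Let $A'$ be the conditional law of $Z'$ given $(U,D)$, and let $B'$ be its conditional law given $U$. Then $\E[A'|U]=B'$, so $(A',B')$ is a coarsening of the law of $A'$. The quantity $I(Z';U|D)$ is the expected Kullback--Leibler divergence of $A'$ from $\tau(\cdot|D)$. Pinsker's inequality gives $\E\|A'-\tau(\cdot|D)\|\to0$, so the law of $A'$ tends to $\pi$. Moreover,
\[
\E\cH(B')=H(Z'|U)\to h,\qquad \E\cH(B'_1)=H(X'|U)\le h_1+o(1),
\]
and similarly for $B'_2$. By Observation \ref{compact}, a subsequence of the laws of $(A',B')$ converges to the law of a coarsening of $\pi$. This coarsening shows that $(\pi,h,h_1,h_2)\in\cL$.
\end{proof}

\section{Mutual Dimension and Product Measures}

In this section we determine the traces of pairs that are random for product measures. For a sequence $\vec\alpha=(\alpha^{(0)},\alpha^{(1)},\dots)$ of probability measures on $\Lambda$, let
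\[
\mu[\vec\alpha](w)=\prod_{t<|w|}\alpha^{(t)}(w[t]).
\]
Randomness with respect to $\vec\alpha$ means randomness with respect to $\mu[\vec\alpha]$. The forecasts along any such random sequence are the terms of $\vec\alpha$. A \emph{rearrangement} of $\vec\alpha$ is a sequence $(\alpha^{(\sigma(0))},\alpha^{(\sigma(1))},\dots)$, where $\sigma$ is any permutation of $\mathbb N$.

\begin{definition}
For $\pi\in\cP(\Delta)$ and $h\in\mathbb R$, write $r=h-H(Z|A)$ and
\begin{align}
u(\pi,h)&=\min\{H(X),H(X|A)+r\}+\min\{H(Y),H(Y|A)+r\}-h\label{u1}\\
&=I(X;Y|A)+\min\{I(A;X),r\}+\min\{I(A;Y),r\}-r.\label{u2}
\end{align}
Let $\cR$ be the set of all $(\pi,h,g)$ such that some coarsening of $\pi$ satisfies
\[
\E\cH(B)=h\qquad\text{and}\qquad\E I(B_1:B_2)\le g\le u(\pi,h).
\]
For closed $F\subseteq\Delta$, let $\cR_F=\{(\pi,h,g)\in\cR:\pi(F)=1\}$.
\end{definition}

By (\ref{u1}), $u$ is continuous and concave in $(\pi,h)$. Observation \ref{compact} thus shows that $\cR$ and $\cR_F$ are compact and convex. One may think of $r$ as the rate at which the pair reveals information about $\vec\alpha$.

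We first show that the choice of random sequence does not matter. We use the blowing-up lemma of Ahlswede, G\'acs, and K\"orner \cite{AGK76} and Marton \cite{Mart86}, which Posobin and Shen applied to Kolmogorov complexity in the following form.

\begin{theorem}[{see \cite[Proposition 4]{PS18}}]\label{blow}
If $\mu$ is a product probability measure on $\Lambda^n$ and $S,S'\subseteq\Lambda^n$ have positive measure, then some element of $S$ and some element of $S'$ are at Hamming distance at most
\[
\sqrt{\tfrac n2\ln\tfrac1{\mu(S)}}+\sqrt{\tfrac n2\ln\tfrac1{\mu(S')}}.
\]
\end{theorem}

\begin{lemma}\label{median}
Let $\vec\alpha$ be any sequence of probability measures on $\Lambda$, and let the integer $\kappa_n$ be a median of $K$ on $\Lambda^n$ under $\mu=\mu[\vec\alpha]$. If $R$ is random with respect to $\vec\alpha$, then $K(R\res n)=\kappa_n+o(n)$.
\end{lemma}

\begin{proof}
Let $d=\lceil n^{2/3}\rceil$. For large $n$, Theorem \ref{blow} says that any two sets of measure at least $n^{-4}$ are within distance $d$. Fix $c$ such that $K\le cn$ on $\Lambda^n$, and let $S_k=\{w\in\Lambda^n:K(w)\le k\}$. Using the oracle relative to which $R$ is random, enumerate a set $V_n$ by running the following two procedures for all $k\le cn$ in parallel.
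\begin{enumerate}
\item[(i)] Enumerate $S_k$. Put each new element into $V_n$ after verifying that it and its predecessors have total measure less than $n^{-4}$.
\item[(ii)] Search for a subset of $S_k$ of measure greater than $1/3$. When the first is found, put into $V_n$ all strings at distance greater than $d$ from it.
\end{enumerate}
Each procedure contributes measure at most $n^{-4}$, so $\mu(V_n)=O(n^{-3})$. Hence $w=R\res n$ is outside $V_n$ for all large $n$.

By (ii) with $k=\kappa_n$, the string $w$ is within distance $d$ of a string of complexity at most $\kappa_n$. By (i) with $k=K(w)$, we have $\mu(S_k)\ge n^{-4}$, so some string of complexity at most $K(w)$ is within distance $d$ of a string of complexity at least $\kappa_n$. Both required inequalities now follow from (K3).
\end{proof}

We construct measures with prescribed traces from finite pieces.

\begin{definition}
A \emph{scheme} of length $m$ is a random family $(A_v)_{v\in\Gamma^{<m}}$ of elements of $\Delta$. It is \emph{oblivious} if $A_v=A_{v'}$ whenever $|v|=|v'|$. To \emph{run} the scheme, draw the family and then draw an output $\bZ\in\Gamma^m$ one symbol at a time, using the forecast $A_{\bZ\res t}$ for $\bZ[t]$. The \emph{value} of the scheme is
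\[
\big(\pi',\ \cH(q)/m,\ \cH(q_1)/m,\ \cH(q_2)/m\big),
\]
where $q$ is the law of $\bZ$ and $\pi'$ is the average over $t<m$ of the laws of $A_{\bZ\res t}$. Let $\cS$ be the closure of the set of values of oblivious schemes, and let $\cS^*$ be the closure of the set of values of all schemes.
\end{definition}

\begin{observation}\label{mean}
The sets $\cS$ and $\cS^*$ are compact and convex. The mean value of a randomly chosen scheme lies in $\cS^*$, and it lies in $\cS$ if the scheme is always oblivious.
\end{observation}

\begin{proof}
Concatenating independent schemes averages their values in proportion to their lengths, and it preserves obliviousness. This gives convexity. By the strong law of large numbers, a mean is a limit of finite averages.
\end{proof}

The next proof uses the random codes of channel resolvability \cite{HV93}, analyzed by Jensen's inequality as in \cite{HK13}.

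\begin{lemma}\label{code}
$\cR\subseteq\Phi(\cS)$.
\end{lemma}

\begin{proof}
Let $(A,B)$ be a coarsening of $\pi$, and let $h=\E\cH(B)$. Since $\Phi(\cS)$ is convex, it suffices to show that it contains $(\pi,h,\E I(B_1:B_2))$ and $(\pi,h,u(\pi,h))$.

For the first point, choose $B$ at random, and take the scheme of length 1 whose forecast has the conditional law of $A$ given $B$. Its output has law $B$. Its mean value is $(\pi,h,\E\cH(B_1),\E\cH(B_2))$, and Observation \ref{mean} applies.

For the second point, let $r=h-H(Z|A)\ge0$ and $M=\lceil2^{rm}\rceil$. Draw an $M\times m$ array of independent elements of $\Delta$ with law $\pi$. Each array defines an oblivious scheme, which uses a uniformly chosen row as its forecasts. The first coordinate of the mean value is $\pi$. For $V\in\{X,Y,Z\}$, let a subscript $V$ denote the corresponding marginal. We claim that the output law $q$, which depends on the array, satisfies
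\begin{equation}\label{resolve}
\lim_{m\to\infty}\frac{\E\cH(q_V)}m=\min\{H(V),H(V|A)+r\}.
\end{equation}

Since $\E q_V$ is the $m$th power of $\bar\pi_V$, concavity gives $\E\cH(q_V)\le mH(V)$. Conditioning on the choice of row gives $\E\cH(q_V)\le\log M+mH(V|A)$. For the lower bound, let $(A^{(t)})_{t<m}$ be the chosen row, let $\mathbf V$ be the $V$-component of the output, and put
\[
\xi_t=-\log A^{(t)}_V(\mathbf V[t]),\qquad\eta_t=-\log\bar\pi_V(\mathbf V[t]).
\]
The pairs $(\xi_t,\eta_t)$ are i.i.d.\ with means $H(V|A)$ and $H(V)$. Given the index of the chosen row, its entries, and $\mathbf V$, the other rows retain their original law. The conditional expectation of $q_V(\mathbf V)$ is therefore at most $M^{-1}2^{-\sum\xi_t}+2^{-\sum\eta_t}$. By Jensen's inequality,
\[
\E\cH(q_V)=\E[-\log q_V(\mathbf V)]\ge\E\min\Big\{rm+\sum_{t<m}\xi_t,\ \sum_{t<m}\eta_t\Big\}-1.
\]
The law of large numbers in $L^1$ now gives (\ref{resolve}).

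For $V=Z$ the limit is $h$, because $h\le H(Z)$. The mean values thus converge to a point of $\cS$ whose image under $\Phi$ is $(\pi,h,u(\pi,h))$.
\end{proof}

Following a continuum by concatenating longer and longer pieces is a classical device for limit frequencies; see, e.g., \cite{Sigm74}. We adapt it to profiles.

\begin{lemma}\label{realize}
\begin{enumerate}
\item For every continuum $C\subseteq\Phi(\cS)$, there is a sequence $\vec\beta$ in $\Delta$ such that $\mu[\vec\beta]$-almost every $R$ has trace $C$.
\item For every continuum $C\subseteq\cS^*$, there is a probability measure $\nu$ on $\Gamma^\infty$ such that $\nu$-almost every $R$ has full trace $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Psi=\Phi$ in part 1, and let $\Psi$ be the identity in part 2. Since $C$ is compact and connected, from any point of $C$ there starts a finite chain in $C$ that is $\epsilon$-dense and has steps shorter than $\epsilon$. Join such chains for $\epsilon=1,\frac12,\frac13,\dots$, and approximate their points more and more closely. This gives schemes, oblivious in part 1, with lengths $m_s$ and values $v_s$ ($s\ge1$) such that $(\Psi(v_s))$ has limit set $C$ and steps tending to $0$.

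Suppose that scheme $s$ is run $N$ times independently. Let $w$ be the concatenated output or one of its two components, and let $q$ be the corresponding law for one run. By the strong law of large numbers and (K2), applied to the alphabet of blocks, almost surely as $N\to\infty$,
\begin{equation}\label{blocks}
-\log q^N(w)=N\cH(q)+o(N)\qquad\text{and}\qquad K(w)\le N\cH(q)+o(N).
\end{equation}
Also, the empirical distribution of the forecasts used tends to the first coordinate of $v_s$. Choose $G_s$ so that the following holds with probability at least $1-2^{-s}$: for all $N\ge G_s$, this distribution is within $1/s$ of its limit, and the errors in (\ref{blocks}) are at most $N/s$ for all three choices of $w$.

Let $\ell_0=0$. Recursively choose $N_s\ge G_s$ with
\[
N_sm_s\ge s\big(\ell_{s-1}+(G_{s+1}+1)m_{s+1}\big),
\]
and put $\ell_s=\ell_{s-1}+N_sm_s$. Generate $R$ in stages, where stage $s$ consists of $N_s$ runs of scheme $s$ and all runs are independent. Almost surely, the above error bounds hold in all but finitely many stages.

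Let $\ell_s\le n<\ell_{s+1}$. Let $N$ be the number of runs of stage $s+1$ completed by time $n$ if this number is at least $G_{s+1}$, and let $N=0$ otherwise. Put $n'=\ell_s+Nm_{s+1}$. Stage $s$ and these $N$ runs cover all but $\ell_{s-1}+(n-n')\le n/s$ of the first $n$ positions.

Let $S$ be any of $R,R_1,R_2$, and let $e$ be the sum of the entropies of its blocks in these $N_s+N$ runs. Concatenating descriptions and using (\ref{blocks}) gives $K(S\res n')\le e+o(n)$. Part 1 of Lemma \ref{lln}, applied to the unconditional law of $S$, together with the first half of (\ref{blocks}), gives $K(S\res n')\ge e-o(n)$ almost surely. By (K3), $K(S\res n)=e+o(n)$.

It follows that the profile $P_n$, formed with the forecasts actually used, is within $o(1)$ of the average of $v_s$ and $v_{s+1}$ with weights proportional to $N_sm_s$ and $Nm_{s+1}$. Since $\Psi$ is affine, $\Psi(P_n)$ is within $o(1)$ of $\Psi(v_s)$. Almost surely, then, $(\Psi(P_n))$ has limit set $C$.

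By Fubini's theorem we can fix the families drawn in all the runs so that this conclusion still holds almost surely. The resulting conditional law $\nu$ of $R$ has the fixed families as its forecasts. In part 1 it is a product measure.
\end{proof}

We now have our main theorem. It makes no assumption of computability, convergence, or positivity.

\begin{theorem}\label{main}
Let $\vec\alpha$ be any sequence of probability measures on $\Sigma\times\Sigma$, and let $F$ be the set of its cluster points.
\begin{enumerate}
\item All pairs $(R_1,R_2)$ that are random with respect to $\vec\alpha$ have the same trace $\operatorname{Tr}(\vec\alpha)$, and hence the same mutual dimensions. This trace is a continuum in $\cR_F$.
\item Every continuum in $\cR_F$ equals $\operatorname{Tr}(\vec\gamma)$ for some rearrangement $\vec\gamma$ of $\vec\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Let $\mu=\mu[\vec\alpha]$. Its marginals are also product measures, so Lemma \ref{median} applies to each of $R$, $R_1$, and $R_2$. Hence all random pairs have the same full trace, and it suffices to locate this set for almost every pair.

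Let $(\pi,h,h_1,h_2)$ belong to it, and put $g=h_1+h_2-h$. Since $\operatorname{dist}(\alpha^{(t)},F)\to0$, we have $\pi(F)=1$. Theorem \ref{lower} gives a coarsening of $\pi$ with $\E\cH(B)=h$ and $\E I(B_1:B_2)\le g$. It remains to prove that $g\le u(\pi,h)$.

By part 2 of Lemma \ref{lln}, the symbol frequencies of $R\res n$ tend to $\bar\pi$ along any subsequence on which $\pi_n\to\pi$. By (K2),
\begin{equation}\label{freq}
h_1\le H(X)\qquad\text{and}\qquad h_2\le H(Y).
\end{equation}
By (K4), the strings $z=(x,y)\in\Gamma^n$ with $\mu(z)<n^{-2}\mu_1(x)2^{-K(y|x)}$ have total measure at most $n^{-2}$. Almost surely, then, for large $n$ the prefix $z=R\res n$ satisfies
\begin{align*}
K(y|x)&\ge-\log\mu(z)+\log\mu_1(x)-2\log n\\
&=\sum_{t<n}\big(\cH(\alpha^{(t)})-\cH(\alpha_1^{(t)})\big)+o(n),
\end{align*}
where we have applied Lemma \ref{lln} to $\mu$ and to $\mu_1$. By (K1), $h-h_1\ge H(Z|A)-H(X|A)$, that is, $h_1\le H(X|A)+r$. Symmetrically, $h_2\le H(Y|A)+r$. With (\ref{freq}) and (\ref{u1}), these give $g\le u(\pi,h)$.

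2. Let $C\subseteq\cR_F$ be a continuum. By Lemmas \ref{code} and \ref{realize}, there is a sequence $\vec\beta$ such that $\mu[\vec\beta]$-almost every pair has trace $C$. Every limit point of the empirical distributions of $\vec\beta$ is then concentrated on $F$, so $\sum_{t<n}\operatorname{dist}(\beta^{(t)},F)=o(n)$.

Define $\sigma(t)$ recursively. If $t$ is a square, let $\sigma(t)$ be the least unused index. Otherwise let $\sigma(t)$ be an unused index with
\[
\|\alpha^{(\sigma(t))}-\beta^{(t)}\|\le\operatorname{dist}(\beta^{(t)},F)+1/t.
\]
Such an index exists because every point of $F$ is a cluster point of $\vec\alpha$. Then $\sigma$ is a permutation, and $\gamma^{(t)}=\alpha^{(\sigma(t))}$ satisfies $\sum_{t<n}\|\gamma^{(t)}-\beta^{(t)}\|=o(n)$.

Couple $R\sim\mu[\vec\beta]$ and $R'\sim\mu[\vec\gamma]$, independently across positions, so that they disagree at position $t$ with probability $\frac12\|\gamma^{(t)}-\beta^{(t)}\|$. Almost surely they disagree in $o(n)$ of the first $n$ positions. By (K3), their profiles differ by $o(1)$. Hence almost every $R'$ has trace $C$, and part 1 gives $\operatorname{Tr}(\vec\gamma)=C$.
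\end{proof}

To read off the mutual dimensions, define
\[
I^-(\pi)=\min\E I(B_1:B_2),\qquad I^+(\pi)=I(X;Y|A)+\min\{I(A;X),I(A;Y)\},
\]
where the first minimum is over all coarsenings of $\pi$. If $U-A-Z$ is a Markov chain, then $B=\E[A|U]$ gives a coarsening with $\E I(B_1:B_2)=I(X;Y|U)$. Every coarsening arises in this way, with $U=B$. Thus
\[
I^-(\pi)=\min_{U-A-Z}I(X;Y|U),
\]
which is the \emph{intrinsic information} $I(X;Y{\downarrow}A)$ of \cite{MW99}.

We say that $\vec\alpha$ \emph{has distribution} $\pi$ if $\pi_n\to\pi$. We say that $\vec\alpha$ \emph{yields} $(a,b)$ if its random pairs have $mdim(R_1:R_2)=a/\log|\Sigma|$ and $Mdim(R_1:R_2)=b/\log|\Sigma|$.

\begin{corollary}\label{range}
Let $\vec\alpha$ and $F$ be as in Theorem \ref{main}.
\begin{enumerate}
\item If $\vec\alpha$ has distribution $\pi$, then some rearrangement of $\vec\alpha$ with distribution $\pi$ yields $(a,b)$ if and only if
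\[
I^-(\pi)\le a\le b\le I^+(\pi).
\]
\item In general, some rearrangement of $\vec\alpha$ yields $(a,b)$ if and only if
\[
\min_{\gamma\in\operatorname{conv}F}I(\gamma_1:\gamma_2)\le a\le b\le\max_{\pi(F)=1}I^+(\pi).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For fixed $\pi$, Observation \ref{compact} says that $r$ ranges over $[0,I(A;Z)]$. Expression (\ref{u2}) is greatest at $r=\min\{I(A;X),I(A;Y)\}$, where it equals $I^+(\pi)$. Hence $g$ ranges over $[I^-(\pi),I^+(\pi)]$ on the slice of $\cR$ over $\pi$. If $\pi(F)=1$, then $B\in\operatorname{conv}F$ almost surely in every coarsening, and every point of $\operatorname{conv}F$ is the constant $B=\bar\pi$ for some such $\pi$. Hence $g$ ranges over the interval in part 2 on $\cR_F$.

Necessity now follows from Theorem \ref{main} and Observation \ref{cont}. For sufficiency, apply Theorem \ref{main} to a line segment, in the slice or in $\cR_F$, joining a point with $g=a$ to a point with $g=b$.
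\end{proof}

We can now say exactly when a formula like (\ref{CL}) follows from the distribution of $\vec\alpha$ alone.

\begin{corollary}\label{rigid}
Let $\vec\alpha$ have distribution $\pi$. All sequences with distribution $\pi$ yield the same mutual dimensions if and only if
\[
I(A;X)=I(A;X|Y)=0\qquad\text{or}\qquad I(A;Y)=I(A;Y|X)=0.
\]
In this case both mutual dimensions equal $I(X;Y)/\log|\Sigma|$. In particular, \textup{(\ref{CL})} holds for every sequence $\vec\alpha$ that converges to $\alpha$, computable or not.
\end{corollary}

\begin{proof}
By Corollary \ref{range}, we must decide when $I^-(\pi)=I^+(\pi)$. Since $I^-(\pi)\le I(X;Y|A)$, equality forces $I(A;X)=0$ or $I(A;Y)=0$. Assume the former. For every Markov chain $U-A-Z$ we then have $I(X;Y|U)=I(X;Y,U)\ge I(X;Y)$, with equality for constant $U$. Thus $I^-(\pi)=I(X;Y)$, while
\[
I^+(\pi)=I(X;Y,A)=I(X;Y)+I(A;X|Y).
\]
The other case is symmetric. If $\vec\alpha$ converges, then $A$ is constant.
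\end{proof}

The two natural guesses for the mutual information rate are $I(X;Y|A)$ and $I(X;Y)$. Both can lie strictly inside the true range.

\begin{example}
Let $\Sigma=\{0,1\}$. Let $\vec\alpha$ cycle through four measures: the uniform measure on $\{(0,0),(1,1)\}$, the uniform measure on $\{(0,1),(1,0)\}$, and the point masses at $(0,0)$ and $(1,1)$. Writing $\cH(p)$ for binary entropy, we have $I(X;Y|A)=\frac12$ and $I(X;Y)=1-\cH(\frac14)$. Merging the first two measures shows that $I^-(\pi)=0$. Since $I(A;X)=I(A;Y)=\frac12$, we have $I^+(\pi)=1$. Every pair $0\le a\le b\le1$ is therefore yielded by a rearrangement in which each of the four measures still has frequency $\frac14$.
\end{example}

\begin{example}\label{noisy}
Let $0<p<\frac12$, and let $S$ be a binary sequence in which each bit has frequency $\frac12$. Let $\alpha^{(t)}$ be the law of two independent noisy copies of $S[t]$, each wrong with probability $p$. Then $\mu[\vec\alpha]$ is the product of its marginals, so the components of a random pair are independently random. Here $I^-(\pi)=0$ and $I^+(\pi)=1-\cH(p)$. As $S$ varies, the mutual dimensions take exactly the values $0\le a\le b\le1-\cH(p)$. In contrast, independent randomness for computable i.i.d.\ measures forces mutual dimension 0 \cite{CL16}.
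\end{example}

\section{Mutual Dimension and Measures with Memory}

We now allow the forecasts to depend on earlier symbols. For product measures we characterized the trace but not the full trace. The latter task is related to the entropy characterization problems of Csisz\'ar and K\"orner \cite[Chapter 15]{CK11}, and we leave it open. For the class of all measures we can characterize the full trace, in the almost-everywhere sense.

\begin{definition}
Let $\cR^*$ be the set of all $(\pi,h,h_1,h_2)$ such that some coarsening of $\pi$ satisfies $\E\cH(B)=h$ and
\[
\E\cH(B_1)\le h_1\le\min\{h,H(X)\},\qquad\E\cH(B_2)\le h_2\le\min\{h,H(Y)\}.
\]
\end{definition}

Like $\cR$, this set is compact and convex. To attain its points we replace random codes by random trees. The estimate below, which groups paths by the time at which they leave a given path, is of a kind familiar from tree codes and from polymers on trees \cite{DS88}.

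\begin{lemma}\label{tree}
$\cR^*\subseteq\cS^*$.
\end{lemma}

\begin{proof}
Fix a coarsening $(A,B)$ of $\pi$, and let $h=\E\cH(B)$. The pairs $(h_1,h_2)$ that it allows form a rectangle. By convexity it suffices to attain the four corners.

Let $\phi$ be one of the four maps on $\Gamma^{<m}$ that send $(x,y)$ to $|x|$, to $x$, to $y$, or to $(x,y)$. Draw an independent copy $B^i$ of $B$ for each value $i$ of $\phi$. Given these copies, define a scheme in which the $A_v$ are independent and $A_v$ has the conditional law of $A$ given $B=B^{\phi(v)}$. Its output law is
\[
q(z)=\prod_{t<m}B^{\phi(z\res t)}(z[t]).
\]
Draw the copies and then run the scheme, obtaining $\bZ=(\bX,\bY)$. Strings of different lengths use different copies, so the triples $(A_{\bZ\res t},B^{\phi(\bZ\res t)},\bZ[t])$ are i.i.d. The first two coordinates of the mean value are therefore $\pi$ and $h$.

If $\phi(x,y)$ does not depend on $y$, then summing over $y$ gives $q_1(x)=\prod_tB_1^{\phi(z\res t)}(x[t])$. In this case $\E\cH(q_1)=m\E\cH(B_1)$.

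Otherwise $\phi(x,y)$ determines $y$, and we claim that
\begin{equation}\label{treelim}
\lim_{m\to\infty}\frac{\E\cH(q_1)}m=\min\{h,H(X)\}.
\end{equation}
We have $\E\cH(q_1)\le\E\cH(q)=mh$ and $\E\cH(q_1)\le\cH(\E q_1)=mH(X)$. For the lower bound, put
\[
\xi_t=-\log B^{\phi(\bZ\res t)}(\bZ[t]),\qquad\eta_t=-\log\bar\pi_1(\bX[t]).
\]
The pairs $(\xi_t,\eta_t)$ are i.i.d.\ with means $h$ and $H(X)$ and finite variances. Condition on $\bZ$ and on the copies used along $\bZ$. The other copies remain independent with their original law, because $q(\bZ)$ does not involve them.

In the sum $q_1(\bX)=\sum_yq(\bX,y)$, group the strings $y$ by the first position $j$ at which they differ from $\bY$, taking $j=m$ for $y=\bY$. In group $j$, the factor at each position $t<j$ is $2^{-\xi_t}$. The factors at position $j$ sum to at most 1 over the choices of $y[j]$. The factors at positions $t>j$ come from distinct copies that are not used along $\bZ$, and each of these copies has mean $\bar\pi$. The conditional expectation of $q_1(\bX)$ is thus at most
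\[
\sum_{j=0}^m2^{-\sum_{t<j}\xi_t-\sum_{j<t<m}\eta_t}.
\]
By Jensen's inequality, followed by Doob's $L^2$ maximal inequality for the centered partial sums,
\begin{align*}
\E\cH(q_1)&\ge\E\min_{0\le j\le m}\Big(\sum_{t<j}\xi_t+\sum_{j<t<m}\eta_t\Big)-\log(m+1)\\
&\ge(m-1)\min\{h,H(X)\}-O(\sqrt m).
\end{align*}
This proves (\ref{treelim}).

The same reasoning applies to $q_2$, according to whether $\phi$ ignores or determines $x$. The mean values for the four choices of $\phi$ therefore converge to the four corners, and Observation \ref{mean} completes the proof.
\end{proof}

\begin{theorem}\label{general}
\begin{enumerate}
\item For every Borel probability measure $\nu$ on $\Sigma^\infty\times\Sigma^\infty$, the full trace of $\nu$-almost every pair is a continuum in $\cR^*$.
\item For every continuum $C\subseteq\cR^*$, there is such a measure $\nu$ for which $\nu$-almost every pair has full trace $C$.
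\end{enumerate}
\end{theorem}

\begin{proof}
In part 1, Theorem \ref{lower} supplies the coarsening and the lower bounds. The proof of (\ref{freq}) did not use the product structure, and $h_1,h_2\le h$ by (K1). Part 2 follows from Lemmas \ref{tree} and \ref{realize}.
\end{proof}

\begin{corollary}
Let $\pi\in\cP(\Delta)$, and let
\[
I^*(\pi)=\min\{H(X),\ H(Y),\ H(X)+H(Y)-H(Z|A)\}.
\]
There is a probability measure under which almost every pair satisfies $\pi_n\to\pi$, $mdim(R_1:R_2)=a/\log|\Sigma|$, and $Mdim(R_1:R_2)=b/\log|\Sigma|$ if and only if
\[
I^-(\pi)\le a\le b\le I^*(\pi).
\]
\end{corollary}

\begin{proof}
On the slice of $\cR^*$ over $\pi$, the least value of $h_1+h_2-h$ is $I^-(\pi)$. For each $h\in[H(Z|A),H(Z)]$, the greatest value is
\[
\min\{h,\ H(X),\ H(Y),\ H(X)+H(Y)-h\}.
\]
This is at most $I^*(\pi)$, with equality at $h=\max\{H(Z|A),\min\{H(X),H(Y)\}\}$. Now use Theorem \ref{general} and a line segment, as in the proof of Corollary \ref{range}.
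\end{proof}

For the distribution of Example \ref{noisy}, memory raises the greatest possible mutual dimension from $1-\cH(p)$ to $\min\{1,2-2\cH(p)\}$.

In section 3 we passed from almost every pair to every random pair by means of Lemma \ref{median}, which requires a product measure. When the forecasts converge in density, a short direct argument handles every random pair for any measure.

\begin{theorem}
Let $(R_1,R_2)$ be random with respect to a Borel probability measure $\nu$ on $\Sigma^\infty\times\Sigma^\infty$. If the forecasts along it satisfy $\sum_{t<n}\|\alpha^{(t)}-\alpha\|=o(n)$ for some $\alpha\in\Delta$, then
\[
mdim(R_1:R_2)=Mdim(R_1:R_2)=\frac{I(\alpha_1:\alpha_2)}{\log|\Sigma|}.
\]
\end{theorem}

\begin{proof}
Let $z=(x,y)=R\res n$. By Lemma \ref{lln}, $K(z)\ge n\cH(\alpha)-o(n)$, and the symbol frequencies of $z$ tend to $\alpha$. By (K2),
\[
K(x)\le n\cH(\alpha_1)+o(n),\qquad K(y|x)\le n(\cH(\alpha)-\cH(\alpha_1))+o(n).
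\]
By (K1), all three inequalities are equalities up to $o(n)$. Symmetrically, $K(y)=n\cH(\alpha_2)+o(n)$. Hence $I(x:y)=nI(\alpha_1:\alpha_2)+o(n)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AGK76} R. Ahlswede, P. G\'acs, and J. K\"orner. Bounds on conditional probabilities with applications in multi-user communication. \emph{Z. Wahrsch. Verw. Gebiete}, 34, 1976.
\bibitem{AHLM07} K. B. Athreya, J. M. Hitchcock, J. H. Lutz, and E. Mayordomo. Effective strong dimension in algorithmic information and computational complexity. \emph{SIAM J. Comput.}, 37, 2007.
\bibitem{CL15} A. Case and J. H. Lutz. Mutual dimension. \emph{ACM Trans. Comput. Theory}, 7, 2015.
\bibitem{CL16} A. Case and J. H. Lutz. Mutual dimension and random sequences. arXiv:1603.09390, 2016.
\bibitem{CL21} A. Case and J. H. Lutz. Finite-state mutual dimension. arXiv:2109.14574, 2021.
\bibitem{CK11} I. Csisz\'ar and J. K\"orner. \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}. Cambridge University Press, second edition, 2011.
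\bibitem{DM13} A. R. Day and J. S. Miller. Randomness for non-computable measures. \emph{Trans. Amer. Math. Soc.}, 365, 2013.
\bibitem{DS20} {\L}. D\k{e}bowski and T. Steifer. Universal coding and prediction on ergodic Martin-L\"of random points. arXiv:2005.03627, 2020.
\bibitem{DS88} B. Derrida and H. Spohn. Polymers on disordered trees, spin glasses, and traveling waves. \emph{J. Stat. Phys.}, 51, 1988.
\bibitem{DH10} R. G. Downey and D. R. Hirschfeldt. \emph{Algorithmic Randomness and Complexity}. Springer, 2010.
\bibitem{HRSV00} D. Hammer, A. Romashchenko, A. Shen, and N. Vereshchagin. Inequalities for Shannon entropy and Kolmogorov complexity. \emph{J. Comput. System Sci.}, 60, 2000.
\bibitem{HV93} T. S. Han and S. Verd\'u. Approximation theory of output statistics. \emph{IEEE Trans. Inform. Theory}, 39, 1993.
\bibitem{Hoch09} M. Hochman. Upcrossing inequalities for stationary sequences and applications. \emph{Ann. Probab.}, 37, 2009.
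\bibitem{HK13} J. Hou and G. Kramer. Informational divergence approximations to product distributions. In \emph{Canadian Workshop on Information Theory}, 2013.
\bibitem{Hoyr12} M. Hoyrup. The dimension of ergodic random sequences. In \emph{STACS}, 2012. arXiv:1107.1149.
\bibitem{LV08} M. Li and P. Vit\'anyi. \emph{An Introduction to Kolmogorov Complexity and Its Applications}. Springer, third edition, 2008.
\bibitem{Lutz03} J. H. Lutz. The dimensions of individual strings and sequences. \emph{Inform. and Comput.}, 187, 2003.
\bibitem{Mart86} K. Marton. A simple proof of the blowing-up lemma. \emph{IEEE Trans. Inform. Theory}, 32, 1986.
\bibitem{MW99} U. Maurer and S. Wolf. Unconditionally secure key agreement and the intrinsic conditional information. \emph{IEEE Trans. Inform. Theory}, 45, 1999.
\bibitem{PS18} G. Posobin and A. Shen. Random noise increases Kolmogorov complexity and Hausdorff dimension. arXiv:1808.04626, 2018.
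\bibitem{RS15} J. Reimann and T. A. Slaman. Measures and their random reals. \emph{Trans. Amer. Math. Soc.}, 367, 2015.
\bibitem{Sigm74} K. Sigmund. On dynamical systems with the specification property. \emph{Trans. Amer. Math. Soc.}, 190, 1974.
\bibitem{TW20} H. Tyagi and S. Watanabe. Strong converse using change of measure arguments. \emph{IEEE Trans. Inform. Theory}, 66, 2020.
\end{thebibliography}
\end{document}
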